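\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tvd}{d_{\mathrm{tv}}}
\newcommand{\trd}{d_{\mathrm{tr}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Agnostic Product Mixed State Tomography via Damped Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

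\begin{document}
\maketitle

\begin{abstract}
Arulandu, Diakonikolas, Kane and Li proved that an $n$-qubit state at trace distance $\opt$ from the product mixed states can be learned to error $O(\opt\log(1/\opt))+\eps$, in polynomial time and with single-qubit measurements. Most of their proof is devoted to the classical analogue, the robust learning of binary product distributions. We give a short, self-contained proof of both theorems. The classical learner reweights the sample by a convex program and moves its estimate halfway to the reweighted mean, and its analysis is one contraction inequality. It needs no preprocessing, no filter, and no tail bound for quadratic forms.

The argument also strengthens both theorems in two ways:
\begin{itemize}[leftmargin=*]
\item The error becomes $O(\opt\log(1/\opt)/\log\log(1/\opt))+\eps$. This is the threshold in the Statistical Query lower bounds of the same authors.
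\item With one additional lemma, the number of copies or samples drops from $\widetilde O(n^2/\eps^2)$ to $\widetilde O(n/\eps^2)$.
\end{itemize}
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation}
In agnostic tomography, a learner receives copies of an arbitrary quantum state and must compete with the best approximation from a fixed class. Arulandu, Diakonikolas, Kane and Li~\cite{ADKL} gave the first efficient algorithm of this kind for a class of mixed states, namely products of one-qubit states. They reduced the problem to robustly learning a product distribution on $\{0,1\}^n$ in total variation distance. They then improved the error for that problem from the $\widetilde O(\sqrt{\opt})$ of~\cite{DKK} to $O(\opt\log(1/\opt))$.

Their reduction is short, but the analysis of their classical learner is not. It preprocesses the nearly constant coordinates and maintains an invariant for a filtering procedure under four stability conditions. Verifying these conditions takes a tail bound for quadratic forms in biased bits, which is obtained by decoupling and a dyadic decomposition.

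\paragraph{Summary of Contributions}
We prove the theorem without these steps. The only tail bound in the proof is for a sum of independent bounded real variables, and the only random event is the one in the VC inequality. We keep the quantum reduction of~\cite{ADKL} and a variant of their norm, and we prove everything that we use about them.

\subsection{Our Results}

Logarithms are natural. Define
\[
\psi(t)=tL(t),\qquad L(t)=\frac{\log(1/t)}{\log\log(1/t)}\quad\text{for }0<t\le10^{-4},
\]
with $L(t)=L(10^{-4})$ for larger $t$ and $\psi(0)=0$. Then $L\ge1$ is nonincreasing, $\psi$ is increasing and subadditive, and $\psi(t)=O(t\log(1/t))$ for $t\le1/2$. For $\eps,\delta\in(0,1/2)$, both of our theorems use
\begin{equation}\label{eq:N}
N=O\left(\frac{(n^2+\log(1/\delta))\log^2(1/\eps)}{\eps^2}\right).
\end{equation}
Neither algorithm is told $\opt$.

\begin{theorem}[Semi-Agnostic Tomography of Product Mixed States]\label{thm:quantum}
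Let $\rho$ be an $n$-qubit state, and let $\opt$ be its trace distance to the nearest product mixed state $\pi_1\otimes\cdots\otimes\pi_n$. There is an algorithm that makes single-qubit measurements on $N$ separate copies of $\rho$, runs in time $\mathrm{poly}(N)$, and outputs a product mixed state $\hat\pi$ such that, with probability at least $1-\delta$,
\[
\trd(\hat\pi,\rho)\le O(\psi(\opt))+\eps .
\]
\end{theorem}

\begin{theorem}[Semi-Agnostic Learning of Binary Products]\label{thm:classical}
Let $p$ be a distribution on $\{0,1\}^n$, and let $\opt$ be its total variation distance to the nearest product distribution. There is an algorithm that takes $N$ samples from $p$, runs in time $\mathrm{poly}(N)$, and outputs a product distribution $\hat q$ such that $\tvd(\hat q,p)\le O(\psi(\opt))+\eps$ with probability at least $1-\delta$.
\end{theorem}

These imply Theorems~1.2 and~1.8 of~\cite{ADKL}, including the copy bound of their Corollary~3.3. As in that paper, the classical learner also tolerates adversarial corruption of the sample (Theorem~\ref{thm:robust}).

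\paragraph{Discussion}
By~\cite[Theorems~1.5 and~1.10]{ADKL}, error $o(\psi(\opt))$ requires super-polynomial complexity in the quantum and classical Statistical Query models. Our bounds therefore remove the $\log\log(1/\opt)$ factor between their upper and lower bounds. Appendix~\ref{app:linear} shows that the same algorithms also succeed with $N=O(n\log^2(n/(\eps\delta))\log^2(1/\eps)/\eps^2)$. We do not revisit the lower bounds of~\cite{ADKL} or their separate result for pure product states.

\subsection{Our Techniques}

Let $\mu$ be the true mean of the product distribution and $\nu$ the current estimate. We track a single quantity, $\eta=\norm{\mu-\nu}_\nu$. Here $\norm{\cdot}_\nu$ is dual to the linear tests that have bounded coefficients and variance at most one under the estimate. In each step, the algorithm reweights the sample so that its second moments exceed those predicted by $\nu$ as little as possible. The analysis rests on three observations.

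\paragraph{A One-Sided Objective Needs No Quadratic Tail Bound}
We penalize only excess in positive semidefinite quadratic forms. For any one such form, discarding the points where it is largest removes the excess, whatever its tails are. The minimax theorem then gives one reweighting that works for all the forms at once.

\paragraph{The Mean Is Controlled in One Dimension}
To bound the error of the reweighted mean, we need only linear tests. A clipping argument shows that a small excess in the second moment of a test forces a small shift in its mean. Linear tests have Poisson-type tails, so we can clip at level $O(L(\opt))$. This is where the $\log\log$ factor is saved.

\paragraph{Damping Handles the Changing Norm}
The norm $\norm{\cdot}_\nu$ can grow sharply when coordinates of $\nu$ approach $0$ or $1$. If $\nu$ moves only halfway to another point of the cube, the norm grows by a factor of at most $\sqrt2$. A half step towards a much better estimate nearly halves the error. Since $\sqrt2<2$, the iteration contracts from any starting point, and nearly constant coordinates need no special treatment.

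\subsection{Related Work}

\paragraph{Agnostic Tomography}
Efficient algorithms for classes of pure product states appear in~\cite{GIKL,BBK,BHN}. For product mixed states, the proof in~\cite{ADKL} is the only earlier one we know of. From it we take the two-round reduction, the norm (with variances in place of means), its semidefinite relaxation (with fewer constraints), and the idea of applying the VC inequality to quadratic thresholds.

\paragraph{Robust Statistics}
The closest algorithm to ours is the iteratively reweighted Gaussian mean estimator of Dalalyan and Minasyan~\cite{DM}; see also Cheng, Diakonikolas and Ge~\cite{CDG}. The estimator of~\cite{DM} minimizes a one-sided second-moment objective around the current estimate, is analyzed by contraction, and adapts to the noise level by Lepski's method~\cite{Lep}. We follow this template. In that work the norm and the reference covariance are fixed, whereas here both move with the estimate, which is the reason for damping. Semidefinite tests that compare an empirical covariance with the one predicted by the mean were used for learning from untrusted batches~\cite{JO,CLM}. Closeness on threshold sets is used as a substitute for total variation in~\cite{ZJS}.

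\paragraph{Distances between Products}
Constant-factor characterizations of the total variation distance between product distributions are given in~\cite{ADKL,Smi,AKVZ}. We need only an upper bound, which we derive from the Margulis--Russo formula (see~\cite{OD}).

\subsection{Organization}
Section~\ref{sec:prelim} lists the standard facts we use and states the classical guarantee in detail. Section~\ref{sec:reduction} deduces Theorem~\ref{thm:quantum} from that guarantee, and Section~\ref{sec:robust} proves the guarantee. Nothing in these sections depends on Appendix~\ref{app:linear}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $a\lesssim b$ for $a=O(b)$, and $C$ denotes a sufficiently large absolute constant. For $\mu\in[0,1]^n$, let $P_\mu$ be the product distribution on $\{0,1\}^n$ with mean $\mu$. Its covariance matrix is $D_\mu=\diag(\mu_i(1-\mu_i))$. For symmetric matrices, $\ip{A,B}=\tr(AB)$.

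\paragraph{Standard Tools}
We use von Neumann's minimax theorem, the ellipsoid method~\cite{GLS}, and the following two textbook facts.

\begin{fact}[{see~\cite[Chapter~3]{Wat}}]\label{fact:quantum}
Let $\trd(\rho,\pi)=\frac12\norm{\rho-\pi}_1$ and $F(\rho,\pi)=\big(\tr\sqrt{\sqrt\rho\,\pi\sqrt\rho}\big)^2$. The outcome distributions of a measurement on $\rho$ and on $\pi$ are at total variation distance at most $\trd(\rho,\pi)$. The fidelity $F$ is multiplicative under tensor products, and $\trd^2\le1-F$.
\end{fact}

\begin{fact}[{VC inequality; see~\cite[Chapters~2--4]{DL}}]\label{fact:vc}
Take $N\ge C(d+\log(1/\delta))/\alpha^2$ i.i.d.\ samples and a class of sets of VC dimension $d\ge1$. With probability at least $1-\delta$, every set in the class has empirical frequency within $\alpha$ of its probability. In $\R^n$, halfspaces have $d=n+1$, and the sets $\{q>0\}$ with $q$ a polynomial of degree at most two have $d=O(n^2)$.
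\end{fact}

\paragraph{Robust Statistics}
Call a list $S$ of $N$ points of $\{0,1\}^n$ a \emph{$\beta$-noisy sample from $P_\mu$} if it arises in one of two ways. Either it is drawn i.i.d.\ from some $p$ with $\tvd(p,P_\mu)\le\beta$, or it is drawn i.i.d.\ from $P_\mu$ and an adversary then replaces at most $\beta N$ points.

\begin{theorem}\label{thm:robust}
There are a constant $\gamma_0>0$ and a $\mathrm{poly}(n,N)$-time algorithm, whose only input is $S$, with the following guarantee. Let $\alpha>0$ and $\alpha+\beta\le\gamma_0$, and let $S$ be a $\beta$-noisy sample from $P_\mu$ of size $N\ge C(n^2+\log(1/\delta))/\alpha^2$. With probability at least $1-\delta$, the output $\hat\mu\in[0,1]^n$ satisfies
\[
\tvd(P_{\hat\mu},P_\mu)+\norm{\hat\mu-\mu}_2\lesssim\psi(\alpha+\beta).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:classical} given Theorem~\ref{thm:robust}]
If $\opt>\gamma_0/2$, every output has error at most $1\lesssim\psi(\opt)$. Otherwise, let $P_\mu$ be a nearest product distribution to $p$, and take $\beta=\opt$ and $\alpha=c\eps/\log(1/\eps)$. By subadditivity, the error is at most $\opt+O(\psi(\opt))+O(\psi(\alpha))$. The last term is at most $\eps$ if the constant $c$ is small enough.
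\end{proof}

\section{From Tomography to Robust Estimation}\label{sec:reduction}

This section presents the reduction of~\cite[Section~3]{ADKL}, written in terms of Bloch vectors. A one-qubit state has the form $\omega(a)=\frac12(I+a\cdot\sigma)$, where $a\in\R^3$, $\norm a_2\le1$, and $\sigma$ is the vector of Pauli matrices. To \emph{measure along} a unit vector $u$ is to measure the observable $u\cdot\sigma$ and record the bit $1$ if the outcome is $-1$, and $0$ otherwise. On $\omega(a)$, this bit has mean $(1-\ip{u,a})/2$.

\begin{algo}[Two-Round Tomography]\label{alg:quantum}
Each of the four calls to Theorem~\ref{thm:robust} below uses $N/4$ fresh copies of $\rho$.
\begin{enumerate}
\item For $k=1,2,3$, measure every qubit along the $k$th coordinate axis. Obtain $\hat\mu$ from Theorem~\ref{thm:robust} and set $\tilde a_{j,k}=1-2\hat\mu_j$ for each qubit $j$.
\item Let $u_j=\tilde a_j/\norm{\tilde a_j}_2$, or any unit vector if $\tilde a_j=0$. Measure each qubit $j$ along $u_j$, obtain $\hat\mu$ from Theorem~\ref{thm:robust}, and return $\hat\pi=\bigotimes_j\omega((1-2\hat\mu_j)u_j)$.
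\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:fidelity}
If $b$ is the orthogonal projection of a Bloch vector $a$ onto a line through the origin, then $F(\omega(a),\omega(b))\ge1-\frac12\norm{a-b}_2^2$.
\end{lemma}
\begin{proof}
A $2\times2$ matrix $A\succeq0$ satisfies $(\tr\sqrt A)^2=\tr A+2\sqrt{\det A}$. This gives the familiar formula
\[
2F(\omega(a),\omega(b))=1+\ip{a,b}+\sqrt{(1-\norm a_2^2)(1-\norm b_2^2)} .
\]
Since $\ip{a,b}=\norm b_2^2\le\norm a_2^2$, the right side is at least $2+\norm b_2^2-\norm a_2^2=2-\norm{a-b}_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum} given Theorem~\ref{thm:robust}]
As before, assume $\opt\le\gamma_0/2$ and take $\alpha=c\eps/\log(1/\eps)$. Let $\pi=\bigotimes_j\omega(a_j)$ be a nearest product mixed state to $\rho$. Each of the four measurements turns $\pi$ into a product distribution. By Fact~\ref{fact:quantum}, the outcomes on $\rho$ are an $\opt$-noisy sample from that distribution (in the second round, conditionally on the first). So with probability at least $1-\delta$, all four calls have error at most some $r\lesssim\psi(\alpha+\opt)$.

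The first round gives $\sum_j\norm{a_j-\tilde a_j}_2^2\le12r^2$. Let $b_j=\ip{u_j,a_j}u_j$ and $\pi'=\bigotimes_j\omega(b_j)$. The point $\tilde a_j$ lies on the line $\R u_j$, so $\norm{a_j-b_j}_2\le\norm{a_j-\tilde a_j}_2$. By Fact~\ref{fact:quantum} and Lemma~\ref{lem:fidelity},
\[
\trd(\pi,\pi')^2\le1-\prod_jF(\omega(a_j),\omega(b_j))\le\frac12\sum_j\norm{a_j-b_j}_2^2\le6r^2 .
\]
Both $\pi'$ and $\hat\pi$ are diagonal in the basis of the second round. Their diagonals are the product distribution being estimated in that round and its estimate, so $\trd(\pi',\hat\pi)\le r$. Hence $\trd(\rho,\hat\pi)\le\opt+(\sqrt6+1)r\le O(\psi(\opt))+\eps$.
\end{proof}

\section{Robustly Learning Binary Products by Damped Reweighting}\label{sec:robust}

We now prove Theorem~\ref{thm:robust}.

\subsection{A Norm That Bounds TV Distance}

\begin{definition}
For $\nu\in[0,1]^n$, let
\begin{align*}
\cT_\nu&=\{y\in\R^n:\ \norm y_\infty\le1,\ y^\top D_\nu y\le1\},\qquad \norm x_\nu=\max_{y\in\cT_\nu}\ip{y,x},\\
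\cK_\nu&=\{M\succeq0:\ M_{ii}\le1\text{ for all }i,\ \ip{M,D_\nu}\le1\}.
\end{align*}
\end{definition}

Note that $\norm x_2\le\norm x_\nu\le\norm x_1$, and that $yy^\top\in\cK_\nu$ for $y\in\cT_\nu$. For $z\in[0,1]^n$ and $0\le t<1$, concavity of $u(1-u)$ gives $D_{(1-t)\nu+tz}\succeq(1-t)D_\nu$. Hence $\sqrt{1-t}\,\cT_{(1-t)\nu+tz}\subseteq\cT_\nu$, that is,
\begin{equation}\label{eq:drift}
\norm x_{(1-t)\nu+tz}\le\frac{\norm x_\nu}{\sqrt{1-t}} .
\end{equation}

\begin{lemma}\label{lem:tv}
For all $\mu,\nu\in[0,1]^n$, we have $\tvd(P_\mu,P_\nu)\le2\norm{\mu-\nu}_\nu$.
\end{lemma}
\begin{proof}
Let $f$ be the indicator of an event, and consider the multilinear polynomial $g(z)=\E_{X\sim P_z}f(X)$. Fix $z\in[0,1]^n$ and let $y=\nabla g(z)$. Then $y_i$ is the expected change in $f$ when bit $i$ is switched from $0$ to $1$. So $|y_i|\le1$ and $\Cov(f(X),X_i)=z_i(1-z_i)y_i$. By Cauchy--Schwarz,
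\[
y^\top D_zy=\Cov(f(X),\ip{y,X})\le\sqrt{\Var\ip{y,X}}=\sqrt{y^\top D_zy}.
\]
Thus $\nabla g(z)\in\cT_z$. Integrating from $\nu$ to $\mu$ and using~\eqref{eq:drift},
\[
|g(\mu)-g(\nu)|\le\int_0^1\norm{\mu-\nu}_{(1-t)\nu+t\mu}\,dt\le2\norm{\mu-\nu}_\nu .\qedhere
\]
\end{proof}

\subsection{Conditions on the Sample}

For $0<\gamma\le1/2$, let $\cW_\gamma$ be the set of probability vectors on the $N$ points of $S$ whose entries are at most $1/((1-\gamma)N)$. We write $\Pr_w$ and $\E_w$ when $X$ is drawn with weights $w$, and $\Pr_S$ for uniform weights. Every $w\in\cW_\gamma$ is within total variation distance $\gamma$ of uniform, because $w_j-1/N\le\gamma w_j$ for all $j$.

\begin{definition}\label{def:good}
The list $S$ is \emph{$\gamma$-good} for $\mu$ if:
\begin{enumerate}[label=(\alph*)]
\item $|\Pr_S[X\in H]-P_\mu(H)|\le\gamma$ for every halfspace $H$;
\item for every $M\succeq0$ with diagonal entries at most $1$, there is a $w\in\cW_\gamma$ with
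\[
\E_w(X-\mu)^\top M(X-\mu)\le(1+4\gamma)\ip{M,D_\mu}+2\gamma .
\]
\end{enumerate}
\end{definition}

Both conditions become weaker as $\gamma$ grows. The weights in (b) may depend on $M$.

\begin{lemma}\label{lem:good}
Let $\gamma=\alpha+\beta\le1/2$. A $\beta$-noisy sample from $P_\mu$ of size $N\ge C(n^2+\log(1/\delta))/\alpha^2$ is $\gamma$-good for $\mu$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:vc} to the i.i.d.\ draws. In either noise model, with probability at least $1-\delta$, we get $|\Pr_S[q>0]-P_\mu(q>0)|\le\gamma$ for all polynomials $q$ of degree at most two. This includes (a).

For (b), let $Q(x)=(x-\mu)^\top M(x-\mu)\ge0$. Starting from uniform weights, remove the mass $\gamma$ on which $Q$ is largest, splitting a point if necessary, and renormalize. The resulting $w\in\cW_\gamma$ satisfies
\[
\Pr\nolimits_w[Q>t]=\frac{\max\{0,\Pr_S[Q>t]-\gamma\}}{1-\gamma}\le\frac{P_\mu(Q>t)}{1-\gamma}.
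\]
Integrating over $t\ge0$ gives $\E_wQ\le\ip{M,D_\mu}/(1-\gamma)$, which implies (b).
\end{proof}

\subsection{Key One-Dimensional Lemma}

\begin{lemma}\label{lem:oned}
Let $0<\gamma\le10^{-4}$, $s>0$ and $\Delta\ge0$. Let $U$ be a sum of independent mean-zero variables with values in $[-s,s]$, such that $\E U^2\le s^2$. Let $V$ be a random variable with
\[
|\Pr[V>t]-\Pr[U>t]|\le2\gamma\ \text{ for all }t,\qquad \E V^2\le\E U^2+\Delta .
\]
Then $|\E V|\lesssim s\,\psi(\gamma)+\sqrt{\gamma\Delta}$.
\end{lemma}
\begin{proof}
By scaling, assume $s=1$. Let $\lambda=\log\log(1/\gamma)\ge2$ and $\tau=4L(\gamma)$, so that $e^{-\lambda\tau/2}=\gamma^2$. We first bound the tail of $U$ as in Bennett's inequality. For $|x|\le1$ we have $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$. By independence, $\E e^{\pm\lambda U}\le\exp(e^\lambda\,\E U^2)\le1/\gamma$. Since $1+u^2\le e^{|u|}\le e^{\lambda|u|/2}$,
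\begin{equation}\label{eq:tail}
\E\big[(1+U^2)\mathbf 1_{|U|>\tau}\big]\le e^{-\lambda\tau/2}\,\E e^{\lambda|U|}\le2\gamma .
\end{equation}

Let $\bar U$ and $\bar V$ be $U$ and $V$ clipped to $[-\tau,\tau]$. By~\eqref{eq:tail}, each of $\Pr[|U|>\tau]$, $|\E\bar U|$ and $\E U^2-\E\bar U^2$ is at most $2\gamma$. We have
\[
\E\bar V=-\tau+\int_{-\tau}^{\tau}\Pr[V>t]\,dt,\qquad \E\bar V^2=\int_0^\tau2t\Pr[|V|>t]\,dt,
\]
and the same formulas hold for $U$. The one-sided tails of $U$ and $V$ differ by at most $2\gamma$, and the two-sided tails by at most $4\gamma$. As $\tau\ge1$, it follows that
\[
\Pr[V\ne\bar V]\le6\gamma,\qquad|\E\bar V|\le6\gamma\tau,\qquad\E\bar V^2\ge\E U^2-6\gamma\tau^2 .
\]
Pointwise, $(V-\bar V)^2\le V^2-\bar V^2$, so $\E(V-\bar V)^2\le\Delta+6\gamma\tau^2$. By Cauchy--Schwarz,
\[
|\E V|\le|\E\bar V|+\sqrt{\Pr[V\neq\bar V]\cdot\E(V-\bar V)^2}\le12\gamma\tau+\sqrt{6\gamma\Delta}.\qedhere
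\]
\end{proof}

\subsection{The Algorithm and Its Analysis}

For weights $w$ and a center $z\in[0,1]^n$, define the \emph{excess}
\[
\Phi_\nu(w,z)=\max_{M\in\cK_\nu}\Big\{\E_w(X-z)^\top M(X-z)-\ip{M,D_z}\Big\}.
\]
It is convex in $w$, and it is nonnegative because $0\in\cK_\nu$.

\begin{algo}[Damped Reweighting with Parameter $\gamma$]\label{alg:main}
Start from $\nu=(\frac12,\dots,\frac12)$. Repeat the following two steps $\lceil10\log(n/\gamma)\rceil$ times, and return $\nu$.
\begin{enumerate}
\item Find $w\in\cW_\gamma$ that minimizes $\Phi_\nu(w,\nu)$ up to additive error $\gamma$.
\item Replace $\nu$ by $\frac12(\nu+\E_wX)$.
\end{enumerate}
\end{algo}

The algorithm centers the excess at $\nu$, while the analysis needs it centered at $\mu$. The next lemma passes between the two.

\begin{lemma}\label{lem:center}
Let $\mu,\nu\in[0,1]^n$ and $\eta=\norm{\mu-\nu}_\nu$. Every $M\in\cK_\nu$ satisfies
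\begin{equation}\label{eq:M}
(\mu-\nu)^\top M(\mu-\nu)\le\eta^2\qquad\text{and}\qquad|\ip{M,D_\mu-D_\nu}|\le\eta .
\end{equation}
Moreover, if $(z,z')$ is $(\mu,\nu)$ or $(\nu,\mu)$, then $\Phi_\nu(w,z')\le2\Phi_\nu(w,z)+3(\eta+\eta^2)$ for every $w$.
\end{lemma}
\begin{proof}
Let $x=\mu-\nu$. Any vector $y$ with $y_i^2\le M_{ii}$ for all $i$ lies in $\cT_\nu$, and so has $\ip{y,x}\le\eta$. If $x^\top Mx>0$, then $y=Mx/\sqrt{x^\top Mx}$ is such a vector by Cauchy--Schwarz. This gives the first bound. The choice $y_i=\mathrm{sign}(x_i)M_{ii}$ gives $\sum_iM_{ii}|x_i|\le\eta$. The second bound follows because $u(1-u)$ is $1$-Lipschitz on $[0,1]$.

Now write $\Phi=\Phi_\nu(w,z)$ and $A=\E_w(X-z)^\top M(X-z)$. Then $A\le\ip{M,D_z}+\Phi\le1+\eta+\Phi$, so
\[
2\eta\sqrt A\le2\eta\big(1+\eta/2+\sqrt\Phi\big)\le2\eta+2\eta^2+\Phi .
\]
By the triangle inequality in $L^2(w)$ and~\eqref{eq:M},
\[
\E_w(X-z')^\top M(X-z')\le(\sqrt A+\eta)^2\le\ip{M,D_z}+2\Phi+2\eta+3\eta^2 .
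\]
Finally, use $\ip{M,D_z}\le\ip{M,D_{z'}}+\eta$ and maximize over $M$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
There are absolute constants $\gamma_0\in(0,10^{-4}]$ and $C_1$ such that the following holds. Let $S$ be $\gamma$-good for $\mu$, where $\gamma\le\gamma_0$. If one iteration of Algorithm~\ref{alg:main} takes $\nu\in[0,1]^n$ to $\nu'$, then
\[
\norm{\mu-\nu'}_{\nu'}\le0.9\,\norm{\mu-\nu}_\nu+C_1\psi(\gamma).
\]
\end{lemma}
\begin{proof}
Let $\eta=\norm{\mu-\nu}_\nu$, and let $w$ be the weights chosen in this iteration. By~\eqref{eq:M}, we have $\ip{M,D_\mu}\le1+\eta$ for all $M\in\cK_\nu$.

\emph{The excess is small.} The expression maximized in $\Phi_\nu(\cdot,\mu)$ is affine in the weights and in $M$, and the sets $\cW_\gamma$ and $\cK_\nu$ are convex and compact. By condition (b) and the minimax theorem, some $w^*\in\cW_\gamma$ has $\Phi_\nu(w^*,\mu)\le4\gamma(1+\eta)+2\gamma$. The algorithm ensures that $\Phi_\nu(w,\nu)\le\Phi_\nu(w^*,\nu)+\gamma$. Applying Lemma~\ref{lem:center} once to $w$ and once to $w^*$,
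\[
\Delta:=\Phi_\nu(w,\mu)\le4\Phi_\nu(w^*,\mu)+2\gamma+9(\eta+\eta^2)\lesssim\gamma+\eta+\eta^2 .
\]

\emph{The reweighted mean is close to $\mu$.} Fix $y\in\cT_\nu$. Let $U$ and $V$ be distributed as $\ip{y,X-\mu}$ under $P_\mu$ and under $w$, respectively. Their tails differ by at most $2\gamma$, by condition (a) and because $w$ is $\gamma$-close to uniform. Since $yy^\top\in\cK_\nu$, we have $\E U^2=y^\top D_\mu y\le1+\eta$ and $\E V^2\le\E U^2+\Delta$. Apply Lemma~\ref{lem:oned} with $s=1+\eta$ and maximize over $y$ to get
\[
\norm{\E_wX-\mu}_\nu\le C\big((1+\eta)\psi(\gamma)+\sqrt{\gamma\eta}+\sqrt\gamma\,\eta\big)\le\frac\eta4+C_1\psi(\gamma).
\]
In the last step we used $C\sqrt{\gamma\eta}\le\eta/8+2C^2\gamma$ and chose $\gamma_0$ so that $C(\psi(\gamma_0)+\sqrt{\gamma_0})\le1/8$.

\emph{The half step contracts.} By~\eqref{eq:drift} with $t=1/2$,
\[
\norm{\mu-\nu'}_{\nu'}\le\sqrt2\,\norm{\mu-\nu'}_\nu\le\frac{\sqrt2}{2}\Big(\eta+\frac\eta4+C_1\psi(\gamma)\Big)\le0.9\,\eta+C_1\psi(\gamma).\qedhere
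\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Initially $\norm{\mu-\nu}_\nu\le\norm{\mu-\nu}_1\le n$. By Lemma~\ref{lem:contract}, if $S$ is $\gamma$-good for $\mu$ and $\gamma\le\gamma_0$, then Algorithm~\ref{alg:main} returns $\nu$ with
\begin{equation}\label{eq:radius}
\norm{\mu-\nu}_\nu\le r(\gamma):=(1+10C_1)\psi(\gamma).
\end{equation}

\emph{Unknown noise level.} We use Lepski's method. For $k=0,\dots,\lceil\log_2N\rceil$, run Algorithm~\ref{alg:main} with parameter $\gamma_k=2^{-k}\gamma_0$, and call its output $\nu^k$. Find a point $x^k\in[0,1]^n$ that minimizes the convex function
\[
f_k(x)=\max_{j\le k}\frac{\norm{x-\nu^j}_{\nu^j}}{r(\gamma_j)}
\]
up to additive error $1/2$, and compute $f_k(x^k)$ up to additive error $1/2$. Return $\hat\mu=x^k$ for the largest $k$ whose computed value is at most $2$. The index $k=0$ always qualifies.

By Lemma~\ref{lem:good}, $S$ is $(\alpha+\beta)$-good with probability at least $1-\delta$. Assume that it is. Since $1/N\le\alpha+\beta\le\gamma_0$, some index $m$ has $\alpha+\beta\le\gamma_m<2(\alpha+\beta)$. Then $S$ is $\gamma_j$-good for all $j\le m$, so $f_m(\mu)\le1$ by~\eqref{eq:radius}. Hence $m$ qualifies, the chosen index is at least $m$, and $f_m(\hat\mu)\le3$. Thus both $\mu$ and $\hat\mu$ are within $3r(\gamma_m)\lesssim\psi(\alpha+\beta)$ of $\nu^m$ in the norm $\norm{\cdot}_{\nu^m}$. The error bound follows from Lemma~\ref{lem:tv}, the inequality $\norm\cdot_2\le\norm\cdot_{\nu^m}$, and the triangle inequality.

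\emph{Running time.} We solve polynomially many convex minimization problems over $\cW_\gamma$ or $[0,1]^n$. Each has a polynomially bounded Lipschitz constant and needs only inverse-polynomial accuracy. Values and subgradients are found by maximizing linear functions over $\cK_\nu$ or $\cT_\nu$. These sets have efficient separation oracles and lie in a Euclidean ball of radius $n$. They contain a ball of radius $1/(2n)$, centered at $I/(2n)$ and at $0$ respectively. The ellipsoid method therefore takes time $\mathrm{poly}(n,N)$.
\end{proof}

\appendix

\section{Nearly Linear Sample and Copy Complexity}\label{app:linear}

Apart from the inequality $N\ge1/\alpha$, the proof of Theorem~\ref{thm:robust} uses the sample size only through Lemma~\ref{lem:good}. Substituting the lemma below shows that Theorems~\ref{thm:quantum} and~\ref{thm:classical} hold, for the same algorithms, with $N=O(n\log^2(n/(\eps\delta))\log^2(1/\eps)/\eps^2)$ in place of~\eqref{eq:N}.

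\begin{fact}[{Matrix Bernstein inequality~\cite[Theorem~1.4]{Tro}}]\label{fact:bernstein}
Let $Y_1,\dots,Y_N$ be independent symmetric $n\times n$ matrices with $\E Y_j=0$, $Y_j\preceq RI$ and $\sum_j\E Y_j^2\preceq vI$. Then for $t\ge0$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge t\Big]\le n\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\]
\end{fact}

\begin{lemma}
For $\delta\le1/2$, the conclusion of Lemma~\ref{lem:good} also holds when $N\ge Cn\log^2(n/(\alpha\delta))/\alpha^2$.
\end{lemma}
\begin{proof}
We use four events, each of which fails with probability at most $\delta/4$.

First, $S$ differs in at most $(\beta+\alpha/2)N$ positions from an i.i.d.\ sample $G$ from $P_\mu$. In the adversarial model this holds by definition. In the other model, couple each draw from $p$ optimally with a draw from $P_\mu$ and apply Hoeffding's inequality. Second, by Fact~\ref{fact:vc}, the frequency of every halfspace in $G$ is within $\alpha/2$ of its probability. These two events give condition (a).

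For (b), let $B=D_\mu+I/n$ and $Z=B^{-1/2}(X-\mu)$ for $X\sim P_\mu$, so that $\E ZZ^\top\preceq I$. The variables $Z_i^2/n$ are independent, lie in $[0,1]$, and have total mean at most $1$. Using $e^u\le1+2u$ on $[0,1]$, we get $\E\exp(\norm Z_2^2/n)\le e^2$. Markov's inequality and a union bound give the third event: every point of $G$ has
\[
\norm Z_2^2\le R:=n(2+\log(4N/\delta)).
\]

Let $\tilde Z=Z\,\mathbf 1_{\norm Z_2^2\le R}$ and $Y=\tilde Z\tilde Z^\top-\E\tilde Z\tilde Z^\top$. Then $Y\preceq RI$ and $\E Y^2\preceq\E[\norm{\tilde Z}_2^2\tilde Z\tilde Z^\top]\preceq RI$. The fourth event is that the average of $Y$ over $G$ is at most $\alpha I$. By Fact~\ref{fact:bernstein}, it fails with probability at most $n\exp(-\alpha^2N/(3R))\le\delta/4$. Since $\E\tilde Z\tilde Z^\top\preceq\E ZZ^\top$, the last two events imply that the average of $(X-\mu)(X-\mu)^\top$ over $G$ is at most $D_\mu+\alpha B$.

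Finally, let $w$ be uniform on the positions where $S$ and $G$ agree. Then $w\in\cW_\gamma$. For every $M\succeq0$ with diagonal entries at most $1$,
\[
\E_w(X-\mu)^\top M(X-\mu)\le\frac{(1+\alpha)\ip{M,D_\mu}+\alpha}{1-\gamma}\le(1+4\gamma)\ip{M,D_\mu}+2\gamma .\qedhere
\]
\end{proof}

\end{document}
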